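# Limits of adaptive network sampling for predicting subgraph counts and the clustering coefficient in a sparse Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Chatterjee (2024) predict subgraph counts from a Bernoulli sample of about $N^{1-\alpha}$ nodes of a Stochastic Block Model (SBM) with edge probabilities of order $N^{-\beta}$. We ask how much can be gained, with the same number of sampled nodes, when both the predictor and the design are arbitrary. In particular, the design may trace links. We take known $\alpha,\beta\in(0,1)$. The target is the clustering coefficient, or the count of a connected subgraph that contains a cycle and is above its appearance threshold.

For each number of sampling waves, including an unlimited number, we prove a lower bound on the minimax prediction error. It holds for every class of SBMs that contains the balanced assortative two-class model. In that model a thinned snowball sample attains the bound up to a factor $N^{o(1)}$. The exponent is explicit and has infinitely many phases. For the clustering coefficient in this model, link tracing improves the exponent exactly when $\beta>1/2$ and $1<\alpha+\beta<3/2$. For general SBMs with fixed limiting parameters, we show that consistent prediction is possible if and only if $\alpha+\beta<3/2$. The main step is an impossibility result for community detection by adaptive designs, which remains sharp when the sample contains polynomially many cycles.

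## 1 Introduction

A survey of a large network can usually reach only a small fraction of its nodes. The investigator has to decide which nodes to sample and how to turn the observations into a prediction. For Bernoulli node samples from a fixed graph, Klusowski and Wu (2018) obtained worst-case error bounds for subgraph counts, and Bhattacharya, Das and Mukherjee (2022) characterized the asymptotic normality of the Horvitz–Thompson estimator under induced sampling. Mandal and Chatterjee (2024) studied this estimator in a sparse SBM, under both induced and ego-centric observation. They let the sampling fraction vanish in order to model a limited budget, and found ranges of sparsity in which Gaussian inference is valid. Those ranges belong to one estimator and one design. The same budget could be spent on following links out of the nodes already sampled (cf. Thompson and Frank, 2000; Handcock and Gile, 2010). This article studies how far any such change can go.

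Let the population network $G_N$ have $N$ nodes. For $\alpha,\beta\in(0,1)$ and a constant $c_0>0$, write
$$q=N^{-\beta},\qquad d=Nq,\qquad n=\lfloor c_0N^{1-\alpha}\rfloor .$$
Edge probabilities are of order $q$, degrees are of order $d$, and at most $n$ nodes may be sampled. Sampling a node reveals its row of the adjacency matrix. A design has $w$ waves if it uses an initial sample and at most $w$ further rounds, each chosen after the earlier rounds are seen. Bernoulli ego-centric sampling has $w=0$, and $w=\infty$ covers every adaptive design.

Let $H$ be a connected graph with $R$ vertices, $T$ edges and girth $g<\infty$. Let $m(j:H)$ be the largest number of edges spanned by $j$ vertices of $H$, and put $m(H)=\max_j m(j:H)/j$. The number of labelled copies of $H$ in $G_N$ is $S_N(H)$. The clustering coefficient is $\Gamma_N=S_N(\mathbb K_3)/S_N(\mathbb K_{1,2})$, where $\mathbb K_3$ is the triangle, $\mathbb K_{1,2}$ is the wedge, and $0/0=0$. We predict the normalized quantities
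$$X_N(H)=\frac{S_N(H)}{N^Rq^T}\qquad\text{and}\qquad \frac{\Gamma_N}{q}.$$

### 1.1 Overview of the minimax results

For integers $\ell\ge0$, define
$$f(\ell)=\frac{2-\alpha-2\beta+\min\{1-\alpha,\ \ell(1-\beta)\}}{4(\ell+1)},\qquad \gamma_w=\max\Big\{0,\ \sup_{0\le\ell\le w}f(\ell)\Big\}, \tag{1.1}$$
and
$$\rho_w(g)=\min\Big\{g\gamma_w,\ \big(\tfrac32-\alpha-\beta\big)_+,\ 1-\tfrac{\alpha+\beta}2\Big\},\qquad \phi(H)=\tfrac12\min_{2\le j\le R}\{j-\beta\, m(j:H)\}. \tag{1.2}$$

Suppose $\beta<1/m(H)$. Theorem 3.1 shows that, in the balanced assortative two-class SBM, the minimax root mean squared error for $X_N(H)$ over all predictors and all designs with $w$ waves is
$$N^{-\min\{\rho_w(g),\,\phi(H)\}+o(1)}.$$
The lower bound passes to every larger class of models. For the triangle and the clustering coefficient the exponent is simply $\rho_w(3)$.

By the variance formulas of Mandal and Chatterjee (2024), the ego-centric Horvitz–Thompson predictor of the triangle count has exponent
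$$\tfrac12\min\{1-\alpha,\ 2-2\alpha-\beta,\ 3-2\alpha-3\beta\}.$$
This is positive exactly on their Gaussian region. Table 1 compares it with the best possible exponents.

**Table 1.** Error exponents for the triangle count in the two-class model at $\alpha=1/2$. A larger exponent means a smaller error.

| $\beta$ | Horvitz–Thompson | $w=0$ | $w=1$ | $w=2$ | $3\le w\le\infty$ |
|---|---|---|---|---|---|
| $3/5$ | $1/10$ | $9/40$ | $21/80$ | $21/80$ | $21/80$ |
| $2/3$ | $0$ | $1/8$ | $3/16$ | $3/16$ | $3/16$ |
| $3/4$ | $-1/8$ | $0$ | $3/32$ | $1/8$ | $1/8$ |
| $5/6$ | $-1/4$ | $0$ | $0$ | $1/24$ | $1/16$ |

For general SBMs with any number of classes, Theorem 3.3 finds the exact range of consistent prediction. It is $\alpha+\beta<3/2$ for every connected $H$ that contains a cycle and satisfies $\beta<1/m(H)$.

### 1.2 Overview of the detection result and related work

The exponent $\gamma_w$ describes the weakest community structure that a design can detect. Suppose that edge probabilities are $q(1+\theta)$ within classes and $q(1-\theta)$ between classes. A snowball of depth $\ell$ contains at most about $\min(n,d^\ell)$ nodes. Two nodes in its last wave have about $d^2/N$ further common neighbours. Each of these closes a cycle of length $2\ell+2$ through the seed, and such a cycle carries information of order $\theta^{4\ell+4}$. This suggests that detection requires
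$$n\,\min(n,d^\ell)\,\frac{d^2}N\,\theta^{4\ell+4}\gtrsim1\quad\text{for some }\ell\le w .$$
Theorem 3.2 proves that this condition gives the correct exponent over all designs.

For $w=0$ the condition has the form of the bipartite SBM threshold of Florescu and Perkins (2016). The closest work on adaptive designs comes from property testing.

- Goldreich and Ron (2002) proved a $\sqrt N$ query bound for bounded-degree graphs, below which no cycle is found.
- Czumaj, Peng and Sohler (2015) used collisions between random walks to test for cluster structure.
- Yoshida (2011) and Chiplunkar et al. (2018) went past $\sqrt N$. The latter showed that $N^{1/2+\Omega(\varepsilon)}$ queries are needed to detect parities with noise level $\varepsilon$ on a random regular graph. The constant in that exponent is left undetermined.
- Peng and Shen (2026) and Wan and Xu (2026) give recent query lower bounds for related bounded-degree problems.

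From Chiplunkar et al. (2018) we borrow the link between two communities and noisy parities, and the use of a Fourier expansion over cycles. Our results concern polynomially growing degrees and polynomially small $\theta$. There we obtain the exact exponent for every number of waves, which to our knowledge is new. Our bounds lose logarithmic factors in $\theta$, so they do not cover bounded degrees.

Section 2 sets out the models and designs. Section 3 states the results, and the Appendix contains the proofs.

## 2 The population models and the sampling designs

Throughout, $\alpha,\beta\in(0,1)$ and $c_0$ are fixed and known. Given the class labels, the entries $Y_{uv}$, $u<v$, of the adjacency matrix are independent Bernoulli variables. The labels are non-random and unobserved. We use two population models.

**(A.1) General SBM.** Each node belongs to one of $K$ classes. Neither $K$ nor the class of a node depends on $N$. The class proportions $\lambda_{N,r}$ converge to positive limits $\lambda_r$. The edge probability between classes $r$ and $s$ is $q\,c_{N,r,s}$, where $c_{N,r,s}\to c_{r,s}\in[0,\infty)$ and $\max_r c_{r,r}>0$.

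**(A.2) Balanced assortative two-class SBM.** For even $N$, the class $\mathcal P_N$ consists of the models
$$\mathbf P(Y_{uv}=1)=q(a+\theta\sigma_u\sigma_v),\qquad \tfrac12\le a\le2,\quad 0\le\theta\le a,\quad \sigma\in\{\pm1\}^N,\quad \sum_u\sigma_u=0 .$$

Assumption (A.1) covers the model of Mandal and Chatterjee (2024) for these values of $\beta$. The designs and targets are as follows.

**(A.3) Designs.** Let $w\in\{0,1,2,\dots,\infty\}$. A design with $w$ waves works in rounds $0,1,\dots,w$. In each round it selects a set of nodes, as a possibly randomized function of all earlier observations. It then observes $(Y_{uv})_{v\in[N]}$ for every selected $u$. At most $n$ nodes are selected in total. A predictor is any function of the observations and of the design's randomization.

**(A.4) Targets.** The graph $H$ is fixed and connected, contains a cycle, and satisfies $\beta<1/m(H)$.

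Bernoulli sampling with probability $cN^{-\alpha}$ satisfies (A.3) with $w=0$ and $c_0=2c$, outside an event of exponentially small probability. That event does not affect our lower bounds. An induced sample is a function of the ego-centric sample, so the lower bounds apply to it too. The inequality in (A.4) is equivalent to $\phi(H)>0$, and says that $G_N$ is above the threshold for containing $H$.

## 3 Theoretical results

We write $\|Z\|_2=(\mathbf EZ^2)^{1/2}$, with the expectation taken over both the model and the design.

**Theorem 3.1 (Minimax prediction error).** *Assume (A.3) and (A.4), and put $\rho=\min\{\rho_w(g),\phi(H)\}$. For each $\epsilon>0$, the following hold for all large even $N$.*

*(a) Every design with $w$ waves and every predictor $\widehat X$ satisfy*
$$\sup_{\mathcal P_N}\|\widehat X-X_N(H)\|_2\ge N^{-\rho-\epsilon}.$$

*(b) Some design with $w$ waves and some predictor $\widehat X$ satisfy*
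$$\sup_{\mathcal P_N}\|\widehat X-X_N(H)\|_2\le N^{-\rho+\epsilon}.$$

Each term in $\rho$ has its own source. The term $\phi(H)$ is the fluctuation of the count in the unobserved part of the network. The term $1-(\alpha+\beta)/2$ reflects the number of observed edges. The term $3/2-\alpha-\beta$ reflects the number of observed edges that lead to a node met before. The term $g\gamma_w$ comes from the next theorem.

**Theorem 3.2 (Detection threshold).** *Assume (A.3), fix $\gamma>0$, and let $N$ be even. Consider testing the Erdős–Rényi model with edge probability $q$ against the members of $\mathcal P_N$ with $a=1$ and $\theta=N^{-\gamma}$. The error of a test is its type I error plus its largest type II error.*

*(a) If $\gamma>\gamma_w$, every design with $w$ waves and every test have error at least $1-o(1)$.*

*(b) If $\gamma<\gamma_w$, some design with $w$ waves and some test have error $o(1)$.*

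There are two obstacles in part (a). After a reduction, the likelihood ratio becomes a signed sum over unions of observed cycles. The first obstacle is that the design sees the signs and can use them to decide which further cycles to observe. The terms of the sum are therefore not orthogonal. Lemma D.2 shows that square-root cancellation survives, at a polylogarithmic cost per edge, for terms of all orders at once.

The second obstacle is that the design can steer towards places where short cycles are likely to form. Lemma D.3 shows that, below the threshold, no such strategy collects a non-negligible weighted count of cycles.

**Remark 1 (When link tracing helps).** From (1.1),
$$f(\ell)\le\frac{1-\beta}4+\frac{1-\alpha-\beta}{4(\ell+1)},\quad\text{with equality if }\ell(1-\beta)\le1-\alpha. \tag{3.1}$$
If $\alpha+\beta\le1$, then $f$ is largest at $\ell=0$. If $1<\alpha+\beta<3/2$, it is largest at the floor or the ceiling of $(1-\alpha)/(1-\beta)$. The optimal depth is thus unbounded as $\beta\uparrow1$.

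Some $f(\ell)$ exceeds $f(0)$ exactly when $\min\{1-\alpha,1-\beta\}>2-\alpha-2\beta$. It follows that
$$\gamma_\infty>\gamma_0\iff \beta>\tfrac12\ \text{ and }\ 1<\alpha+\beta<\tfrac32 .$$
In this region $3\gamma_0$ is strictly the smallest term in $\rho_0(3)$. The same condition therefore characterizes $\rho_\infty(3)>\rho_0(3)$.

**Remark 2 (A fourth-power threshold).** By (3.1), $\gamma_\infty\le\max\{\gamma_0,(1-\beta)/4\}$. So link tracing can improve the detection exponent only for signals with $d\theta^4>1$. This is more demanding than the Kesten–Stigum condition $d\theta^2>1$. That condition governs detection from the whole network (Mossel, Neeman and Sly, 2015), and its analogue governs the design effect of tree-indexed samples (Rohe, 2019).

### 3.1 Consistent prediction in a general SBM

**Theorem 3.3 (Range of consistency).** *Assume (A.3) with $w=\infty$, and (A.4). The following are equivalent.*

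*(i) There is a sequence of designs and predictors $\widehat S_N$, not depending on the model, such that $\widehat S_N/S_N(H)\to1$ in probability under every model satisfying (A.1).*

*(ii) $\alpha+\beta<3/2$.*

**Remark 3 (Scope).** For general SBMs we obtain the exact range of consistency and a lower bound on the minimax rate. We prove that this rate is attained only over $\mathcal P_N$. Over larger classes the minimax error may be larger.

### 3.2 Results for the clustering coefficient

**Corollary 3.4.** *Assume (A.3).*

*(a) The conclusions of Theorem 3.1 hold for $X_N(\mathbb K_3)$ and for $\Gamma_N/q$, with $\rho=\rho_w(3)$.*

*(b) Let $\epsilon>0$ and let $N$ be large and even. Suppose that a prediction interval for $\Gamma_N$, based on a design with $w$ waves, has coverage at least $0.9$ throughout $\mathcal P_N$. Then under some member of $\mathcal P_N$ its length is at least $qN^{-\rho_w(3)-\epsilon}$ with probability at least $1/4$.*

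*(c) Theorem 3.3 holds with $\Gamma_N$ in place of $S_N(H)$.*

## Conclusion

The sparsity thresholds for Bernoulli sampling with Horvitz–Thompson weighting are not limits of the node budget itself. For the targets in (A.4) and for the clustering coefficient, that budget permits consistent prediction exactly when $\alpha+\beta<3/2$. In the balanced assortative two-class model, thinned snowball samples attain the optimal error exponent among all adaptive designs. The exact exponent for general SBMs and the case of bounded degrees are not settled here.

## Appendix

### Appendix A: Notation and definitions

Positive constants $C,c$ may change from line to line. They do not depend on $N$, on the design, or on the member of $\mathcal P_N$. "With high probability" means with probability $1-o(1)$, uniformly over designs. For matrices, $\|\cdot\|$ is the operator norm. Put
$$\mu=\frac{d^2}{N}=dq,\qquad Q=n^2\mu,\qquad z_*=N^{-2\gamma_w},\qquad s_j=\min\{n,d^{\min(j,w)}\}.$$
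Then $Q$ has order $N^{3-2\alpha-2\beta}$. By (3.1), $\gamma_w<(1-\beta)/2$. Together with (1.1) and $z_*\le1$, this gives
$$n\mu s_jz_*^{2j+2}\le C\ \text{ for all }j\ge0,\qquad dz_*\ge1,\qquad nqz_*=\frac{n\mu z_*^2}{dz_*}\le C. \tag{E.1}$$

**The limiting densities.** For an edge set $F$ in a multigraph, $\partial F$ is the set of vertices of odd degree in $F$. We call $F$ *even* if $\partial F=\emptyset$. An even set is an edge-disjoint union of cycles, where two parallel edges count as a cycle. For independent uniform signs $\sigma_1,\dots,\sigma_R$, let
$$\kappa_H(a,\theta)=\mathbf E\prod_{\{i,j\}\in E(H)}(a+\theta\sigma_i\sigma_j)=a^T+\sum_{j=g}^T e_j(H)\,a^{T-j}\theta^j . \tag{E.2}$$
Here $e_j(H)$ counts the even sets of $j$ edges in $H$, so $e_g(H)\ge1$.

In $\mathcal P_N$ we have $\mathbf EX_N(H)=\kappa_H(a,\theta)+O(1/N)$. Pairs of copies sharing $j\ge2$ nodes contribute at most $CN^{-j}q^{-m(j:H)}$ to the variance, and other pairs contribute nothing. Since $\phi(H)<1$,
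$$\|X_N(H)-\kappa_H(a,\theta)\|_2\le CN^{-\phi(H)} . \tag{E.3}$$
Under (A.1) and $\beta<1/m(H)$, the same computation shows that $X_N(H)$ converges in probability to
$$\sum_{u\in[K]^R}\ \prod_i\lambda_{u_i}\prod_{\{i,j\}\in E(H)}c_{u_i,u_j}>0 . \tag{E.4}$$

**The paired SBM.** Let $M=N/2$, $q/2\le\nu\le5q/4$ and $0\le\vartheta\le1/4$. Call nodes $2i-1$ and $2i$ *twins*. Give the odd nodes independent uniform signs, and give each even node the sign opposite to its twin's. Join $u$ and $v$ with probability $1-\exp\{-\nu(1+\vartheta\sigma_u\sigma_v)\}$. We write $\mathsf P_{\nu,\vartheta}$ for the law of the observations of a given design.

**The signed model.** The vertices of $[M]$ have independent uniform hidden signs $\sigma_i$. Each pair of distinct vertices is joined by an independent Poisson$(4\nu)$ number of edges. Given $\sigma$, each edge between $i$ and $j$ has an independent sign with mean $\vartheta\sigma_i\sigma_j$. Sampling a vertex reveals its edges and their signs. We write $\mathsf S_{\nu,\vartheta}$ for the law of the observations.

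In the signed model we process the sampled vertices one at a time, round by round. When $u$ is processed, its edges to the unprocessed vertices are revealed pair by pair and are directed away from $u$. Each new multiplicity is Poisson with mean $4\nu\le5q$, independently of the past. The sign of an edge is revealed after its endpoints.

### Appendix B: Proofs of main results

**Proof of Theorem 3.2(a).** Let $\theta=N^{-\gamma}$, and define $\nu,\vartheta$ by
$$e^{-\nu(1\pm\vartheta)}=1-q(1\pm\theta).$$
Then $\nu/q\to1$ and $\vartheta/\theta\to1$. The law $\mathsf P_{\nu,\vartheta}$ is a mixture over alternatives.

The law $\mathsf P_{\nu,0}$ arises from an Erdős–Rényi graph with edge probability
$$1-\sqrt{(1-q)^2-q^2\theta^2}=q+O(q^2\theta^2).$$
At most $nN$ entries are observed. By the chain rule, its Kullback–Leibler divergence from the null is at most $CnNq^3\theta^4=Cq\,n\mu\theta^4$, which tends to zero by (E.1). Also $nq\vartheta^2\to0$ by (E.1). By Lemma D.1, it remains to show that $d_{TV}(\mathsf S_{\nu,\vartheta},\mathsf S_{\nu,0})\to0$ for every design with $w$ waves.

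The design's choices and the multiplicities have the same conditional laws for all $\vartheta$ and $\sigma$. Write $y_e$ for the sign of an observed edge $e=ij$, and $y_F=\prod_{e\in F}y_e$. The likelihood ratio is then
$$\mathrm{LR}=\mathbf E_\sigma\prod_{e=ij}(1+\vartheta y_e\sigma_i\sigma_j)=1+\sum_{k\ge1}\vartheta^k\sum_{F\in\mathcal E_k}y_F ,$$
where $\mathcal E_k$ is the family of even sets of $k$ observed edges.

Work under $\mathsf S_{\nu,0}$. With high probability at most $N^2$ edges are observed. Apply Lemma D.2 with $h=\lceil2\log_2N\rceil$, so that $\Lambda=O(\log^3N)$, and put $z=2\Lambda\vartheta^2$. With high probability, by Cauchy–Schwarz,
$$|\mathrm{LR}-1|\le\sum_{k\ge1}2^{-k/2}\big(z^k|\mathcal E_k|\big)^{1/2}\le\Big(\sum_{k\ge1}z^k|\mathcal E_k|\Big)^{1/2}\le\big(e^{\mathcal C(z)}-1\big)^{1/2}.$$
Here $\mathcal C(z)$ is the sum of $z^{\text{length}}$ over the observed cycles. The last step uses the decomposition of even sets into cycles.

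For any $\gamma'\in(\gamma_w,\gamma)$ we have $z\le N^{-2\gamma'}$ eventually. Lemma D.3 now gives $\mathrm{LR}\to1$ in probability. Hence $d_{TV}=\mathbf E(1-\mathrm{LR})_+\to0$. ∎

**Proof of Theorem 3.1(a).** Let $r_\kappa$ be the minimax root mean squared error for estimating $\kappa_H(a,\theta)$, and let $r_X$ be the one for predicting $X_N(H)$.

*Step 1: weak communities.* Fix $\gamma>\gamma_w$. The preceding proof gives two mixtures over $\mathcal P_N$ at total variation distance $o(1)$. Their parameters are $(1,0)$ and $(1,N^{-\gamma})$. By (E.2), their values of $\kappa_H$ differ by at least $N^{-g\gamma}$. Result C.1 gives $r_\kappa\ge N^{-g\gamma}/4$.

*Step 2: strong communities.* Take $\nu=q$. The paired SBM is then a mixture over members of $\mathcal P_N$ with
$$a=\frac{1-e^{-q}\cosh(q\vartheta)}q\to1,\qquad\theta=\frac{e^{-q}\sinh(q\vartheta)}q\to\vartheta .$$
We have $\partial a/\partial\vartheta=O(q)$ and $\partial\theta/\partial\vartheta\to1$. So the derivative of $\kappa_H$ with respect to $\vartheta$ is bounded below by a positive constant on $[1/8,1/4]$.

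Compare $\vartheta=1/8$ with $\vartheta'=1/8+\delta$, where
$$\delta=c\min\{1,\ \min(Q,nd)^{-1/2}\}.$$
Note that $nq\le\min(Q,nd)$. For small $c$, Lemmas D.1 and D.4 and Pinsker's inequality give $d_{TV}(\mathsf P_{q,\vartheta},\mathsf P_{q,\vartheta'})\le1/2$. Hence $r_\kappa\ge c\delta$. Together with Step 1, this gives $r_\kappa\ge N^{-\rho_w(g)-o(1)}$.

*Step 3: the unobserved part.* Take $a=1$ and $\theta=0$. Given the observations, the entries between unsampled nodes are independent Bernoulli$(q)$ variables. The indicators of copies of $H$ have nonnegative conditional covariances.

For each $j\ge2$, at least $cN^{2R-j}$ pairs of copies on unsampled nodes share exactly $j$ nodes and $m(j:H)$ edges. Each such pair has covariance at least $q^{2T-m(j:H)}/2$. So the conditional variance of $X_N(H)$ is at least $cN^{-2\phi(H)}$, and $r_X\ge cN^{-\phi(H)}$.

Finally, (E.3) gives $r_\kappa\le r_X+CN^{-\phi(H)}\le Cr_X$. The three steps prove the claim. ∎

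**Proof of Theorems 3.1(b) and 3.2(b).** If $\gamma_w=0$, then $\rho=0$ and the predictor $0$ suffices. Let $\gamma_w>0$ and fix $\epsilon\in(0,\gamma_w)$. We construct a design with $w$ waves that samples at most $nN^{2\epsilon}$ nodes, and estimators with
$$\sup_{\mathcal P_N}\|\kappa_H(\hat a,\hat\theta)-\kappa_H(a,\theta)\|_2\le CN^{-\rho_w(g)+(g+2)\epsilon}. \tag{E.5}$$
This is enough. Both $\gamma_w$ and $\rho_w(g)$ are continuous in $\alpha$, so we may run the construction with $\alpha+3\epsilon$ in place of $\alpha$, take $\epsilon$ small, and apply (E.3).

*Step 1: one design for each scale.* Let $\ell_*\le w$ attain $\gamma_w$. By (3.1) we may take $\ell_*=0$ when $\alpha+\beta\le1$. Thus $\ell_*\ge1$ implies $nq\le1$ for large $N$. Put
$$t_*=N^{-\gamma_w+\epsilon},\qquad \Psi_\ell(t)=n\mu\min(n,d^\ell)\,t^{4\ell+4}.$$
Then $\Psi_{\ell_*}(t_*)\ge N^\epsilon$ for large $N$.

The *scales* are the numbers $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge t_*$. For a scale $t$, let $\ell\le\ell_*$ be the smallest integer with $\Psi_\ell(t)\ge N^\epsilon$. Put $k=2\ell+2$, $r=\lceil3/\epsilon\rceil$ and $J=rk$. Choose the branching number $b$ as follows.

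- If $\ell=0$, take $b=d$. Then $bt^2\ge1$ by (E.1).
- If $\ell\ge1$, define $b$ by $n\mu b^\ell t^{4\ell+4}=N^\epsilon$. Then $b^\ell\le\min(n,d^\ell)$. Since $\Psi_0(t)<N^\epsilon$, we also have $bt^4>1$, so $bt^2>\sqrt b>1$.

Let $n_0=n/b^\ell$. The conditions of Lemma D.5 hold, with $\Pi\ge N^\epsilon$ and $n_0\Pi=Qt^{2k}$. Let $\eta_t$ be the quantity $\eta$ in that lemma.

We have $n_0bt^2\ge n$ if $\ell=0$, and $n_0bt^2\ge n^{1/(2\ell)}$ otherwise. So there is a fixed $\epsilon'\in(0,\epsilon)$ with $\max_tN^{\epsilon'}\eta_t\to0$.

Next, $\Pi^{-r}\le N^{-3}\le1/(n_0\Pi)$. If $\ell\ge1$, then $1/(n_0bt^2)\le1/n_0=N^\epsilon/(Qt^{2k})$. In all cases, therefore,
$$\eta_t\le CN^{\epsilon}t^{-k}Q^{-1/2}+t^{-1}(nd)^{-1/2}.$$
If $k\le g$, then $t^{g-k}Q^{-1/2}\le Q^{-1/2}$. If $k>g$, then
$$t^{g-k}Q^{-1/2}\le t_*^{g-k}Q^{-1/2}\le t_*^g,$$
because $Qt_*^{2k}\ge\Psi_{\ell_*}(t_*)\ge1$. Consequently
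$$t^g\eta_t\le CN^\epsilon\big(t_*^g+Q^{-1/2}+(nd)^{-1/2}\big). \tag{E.6}$$

*Step 2: repetition.* For each scale, compute $\lceil20/\epsilon'\rceil$ copies of the statistic of Lemma D.5 on disjoint, uniformly random sets of nodes. Choose the constant $c_1$ of that lemma so that these sets contain at most $N/2$ nodes in total. Abandon a copy, and give it the value $0$, if it would sample more than $nN^\epsilon$ nodes. Let $U_t$ be the median of the copies. All scales run in parallel. They use at most $\ell_*$ waves and $O(nN^\epsilon\log N)$ sampled nodes.

Suppose first that the labels are independent uniform signs, so that the copies are independent. If $\theta\le4t$, then by Lemma D.5 and Markov's inequality each copy is completed and lies within $N^{\epsilon'}\eta_tt^J$ of $\theta^J$, except with probability $CN^{-\epsilon'}$. Hence, except with probability $O(N^{-10})$,
$$|U_t-\theta^J|\le N^{\epsilon'}\eta_t\,t^J . \tag{E.7}$$

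The actual labels, read in a uniformly random order, are independent signs conditioned to have sum zero. Consider the first $N'\le N/2$ of them. Their density with respect to independent signs is at most the largest point mass of a sum of $N-N'$ signs, divided by the mass at zero of a sum of $N$ signs. This ratio is bounded by a constant. So in $\mathcal P_N$, (E.7) holds for all scales $t\ge\theta/4$ at once, except with probability $O(N^{-9})$.

*Step 3: choosing the scale.* Let $\hat t$ be the largest scale with $U_t\ge t^J$. Put $\hat\theta=\min\{2,U_{\hat t}^{1/J}\}$, using the value of $J$ for that scale. If there is no such scale, put $\hat\theta=0$.

Work on the event from Step 2. If $\theta\le4t$ and $U_t<t^J$, then (E.7) gives $\theta\le2t$. We apply this repeatedly, starting at $t=1$.

- If no scale is selected, we obtain $\theta\le4t_*$.
- Otherwise we obtain $\theta\le4\hat t$. Then (E.7) gives $\theta\ge\hat t/2$ and $|\hat\theta-\theta|\le CN^\epsilon\hat t\,\eta_{\hat t}$.

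In either case (E.6) yields
$$|\hat\theta^j-\theta^j|\le CN^{2\epsilon}\big(t_*^g+Q^{-1/2}+(nd)^{-1/2}\big),\qquad g\le j\le T .$$
Let $\hat a$ be one more density estimate of the kind in (E.11), truncated to $[1/2,2]$. The density bound from Step 2 gives $\|\hat a-a\|_2\le C(nd)^{-1/2}$. Now (E.2) gives (E.5), since the estimators are bounded on the exceptional event.

For Theorem 3.2(b), take $\epsilon$ small enough that $N^{-\gamma}>4t_*$ for large $N$, and reject when $\hat\theta>0$. On the event from Step 2, a scale is selected if $\theta=N^{-\gamma}$, and none is selected if $\theta=0$. ∎

**Proof of Theorem 3.3.** *(i) implies (ii).* Suppose that $\alpha+\beta\ge3/2$, so that $Q=O(1)$. In Step 2 of the proof of Theorem 3.1(a), we can take $\delta$ to be a small constant.

Draw the paired labels once, as an infinite sequence. For each realization both models satisfy (A.1). The limits of $X_N(H)$ are the distinct numbers $\kappa_H(1,1/8)$ and $\kappa_H(1,1/8+\delta)$. By bounded convergence, a predictor as in (i) would distinguish the two mixtures with error tending to zero along even $N$. This contradicts $d_{TV}\le1/2$.

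*(ii) implies (i).* Put $n_1=nN^{-\epsilon}$ and $N_1=N^{1-\epsilon}$. Choose $\epsilon>0$ so small that $n_1$, $N_1q$ and $n_1^2N_1q^2=QN^{-3\epsilon}$ all grow polynomially. Fix $\ell_0\ge1$ with $n_1^{1/\ell_0}\le N_1q$ for large $N$, and let $k_0=2\ell_0+2$.

All sets of nodes below are disjoint and uniformly random, with total size $o(N)$. By Result C.4, we may treat their labels as independent draws from $(\lambda_{N,r})$. Write $\mathbf C_N=(c_{N,r,s})$ and $\mathbf L=\operatorname{diag}(\lambda_{N,r}^{1/2})$. For now, fix an integer $j$ and consider models whose entries $c_{N,r,s}$ are at most $j$.

*Step 1: long paths.* Let $k\ge k_0$ and write $k=\ell+\ell'+2$ with $\ell,\ell'\ge\ell_0$. Given nodes $x,x'$, take layers $V_0=\{x\},V_1,\dots,V_k=\{x'\}$. The first $\ell$ inner layers have size $\lceil n_1^{1/\ell}/q\rceil$. The next has size $\lceil N_1\rceil$. The remaining $\ell'$ have size $\lceil n_1^{1/\ell'}/q\rceil$.

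Let $U_k(x,x')$ be the average of $\prod_{i=1}^k(Y_{v_{i-1}v_i}/q)$ over $v_i\in V_i$. It can be computed by following links through the layers, for $\ell$ waves from $x$ and $\ell'$ waves from $x'$. This samples $O(n_1)$ nodes in expectation. Given the labels of $x$ and $x'$, its mean is the corresponding entry of
$$\mathbf L^{-1}(\mathbf L\mathbf C_N\mathbf L)^k\mathbf L^{-1}.$$

Two paths with no common inner node are conditionally independent. So the conditional variance is at most
$$j^{2k}\sum_{\emptyset\ne I\subseteq[k-1]}q^{-e(I)}\prod_{i\in I}|V_i|^{-1},$$
where $e(I)$ counts the consecutive pairs in $I\cup\{0,k\}$. For $I=[k-1]$ the summand is at most $(n_1^2N_1q^2)^{-1}$. For every other $I$ we have $e(I)\le|I|$, and the summand is at most $\prod_{i\in I}(q|V_i|)^{-1}$. The variance therefore tends to zero.

*Step 2: from long paths to single edges.* There is a polynomial $P_j(x)=\sum_{k\ge k_0}p_{jk}x^k$ with $|P_j(x)-x|\le1/j$ on $[-j,j]$. To obtain it, cut off $x^{1-k_0}$ continuously near zero, approximate the result by Weierstrass' theorem, and multiply by $x^{k_0}$.

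Put $\widehat C(x,x')=\sum_kp_{jk}U_k(x,x')$. Its conditional mean is an entry of $\mathbf L^{-1}P_j(\mathbf L\mathbf C_N\mathbf L)\mathbf L^{-1}$. Since $\|\mathbf L\mathbf C_N\mathbf L\|\le j$, this entry is within $1/(j\min_r\lambda_{N,r})$ of the corresponding entry of $\mathbf C_N$.

*Step 3: the predictor.* Take $j$ random $R$-tuples of nodes $(x_{i,1},\dots,x_{i,R})$, and set
$$\widehat S_N=\frac{N^Rq^T}j\sum_{i=1}^j\ \prod_{\{r,s\}\in E(H)}\widehat C(x_{i,r},x_{i,s}).$$
Stop and output $0$ if the budget would be exceeded.

For fixed $j$, the bounds in Step 1 are uniform over models with entries at most $j$. So we can let $j=j_N\to\infty$ slowly, independently of the model, while keeping the total size of all layers $o(N)$. We can also ensure that, with probability $1-o(1)$, the budget is respected and every $\widehat C$ used is within $1/j_N$ of its conditional mean.

Any model satisfying (A.1) has entries at most $j_N$ eventually. By Step 2 and Chebyshev's inequality for the $j_N$ independent label tuples, $\widehat S_N/(N^Rq^T)$ converges in probability to the limit (E.4). ∎

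**Proof of Corollary 3.4.** Since $\gamma_w<(1-\beta)/2$,
$$\phi(\mathbb K_{1,2})\ge\phi(\mathbb K_3)=\min\{1-\beta/2,\ 3(1-\beta)/2\}>\rho_w(3).$$
This gives part (a) for the triangle.

By Chernoff's bound for the degrees, $X_N(\mathbb K_{1,2})\ge1/8$ except with probability $Ne^{-cd}$. Always $0\le\Gamma_N\le1$. The bound (E.3) also holds for the wedge, with limit $a^2$. Hence
$$\|\Gamma_N/q-\kappa_\Gamma(a,\theta)\|_2\le CN^{-\phi(\mathbb K_3)},\qquad\kappa_\Gamma(a,\theta)=a+\theta^3/a^2. \tag{E.8}$$
The function $\kappa_\Gamma$ is Lipschitz in $(a,\theta^3)$ and satisfies $\kappa_\Gamma(1,\theta)-\kappa_\Gamma(1,0)=\theta^3$. Its $\theta$-derivative is bounded below when $\theta$ is. So Steps 1 and 2 of the proof of Theorem 3.1(a), and the bound (E.5), apply to $\kappa_\Gamma$ with $g=3$. This proves (a).

For (b), we may assume that $\rho_w(3)+\epsilon<\phi(\mathbb K_3)$. The same two steps give mixtures $\mathsf P_0,\mathsf P_1$ with $d_{TV}\le1/2$, whose values $\kappa_0,\kappa_1$ of $\kappa_\Gamma$ differ by some $\delta\ge2N^{-\rho_w(3)-\epsilon}$.

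Let $E_i$ be the event that the interval, divided by $q$, comes within $\delta/4$ of $\kappa_i$. Coverage and (E.8) give $\mathsf P_i(E_i)\ge0.9-o(1)$. Hence $\mathsf P_0(E_0\cap E_1)\ge0.3-o(1)$. On this event the length is at least $q\delta/2$.

For (c), the construction in Theorem 3.3 also applies to the wedge, and we take the ratio of the two predictors. For the converse, the two models used there give different limits of $\Gamma_N/q$. ∎

### Appendix C: Results from other sources

The first three results are standard.

**Result C.1 (Le Cam's two-point bound).** Suppose that two laws are at total variation distance at most $1/2$, and that a parameter differs between them by $\delta$. Then every estimator has root mean squared error at least $\delta/4$ under one of them.

**Result C.2 (Schur's test).** A nonnegative matrix with row sums at most $r$ and column sums at most $s$ has operator norm at most $\sqrt{rs}$.

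**Result C.3 (Lenglart's inequality).** Let $(Z_i)$ be a finite nonnegative sequence adapted to a filtration $(\mathcal F_i)$. For $x,y>0$,
$$\mathbf P\Big(\sum_iZ_i\ge x\Big)\le\frac yx+\mathbf P\Big(\sum_i\mathbf E[Z_i\mid\mathcal F_{i-1}]>y\Big).$$

**Result C.4 (Diaconis and Freedman, 1980).** An urn contains $N$ balls of $K$ colours. The colour sequences of $k$ draws with and without replacement are at total variation distance at most $2Kk/N$.

### Appendix D: Supplementary lemmas

**Lemma D.1 (Reduction to the signed model).** *Let $\vartheta,\vartheta'\in[0,1/4]$. For every design on $G_N$ there is a design in the signed model, with the same budget and number of waves, such that*
$$d_{TV}(\mathsf P_{\nu,\vartheta},\mathsf P_{\nu,\vartheta'})\le d_{TV}(\mathsf S_{\nu,\vartheta},\mathsf S_{\nu,\vartheta'})+C\sqrt{nq}\,|\vartheta-\vartheta'| .$$

*Proof.* Replace each vertex $i$ by twins $(i,+1)$ and $(i,-1)$, with labels $\sigma_i$ and $-\sigma_i$. Send an edge $ij$ with sign $y$ to one of the two pairs $\{(i,s),(j,s')\}$ with $ss'=y$, chosen by a fair coin. By Poisson thinning, these pairs receive independent Poisson numbers of edges, with means $\nu(1+\vartheta ss'\sigma_i\sigma_j)$. Join two nodes if their pair receives an edge. This produces the paired SBM, apart from the entries between twins.

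Those entries are independent Bernoulli variables with mean $1-e^{-\nu(1-\vartheta)}$, whatever the labels. At most $n$ of them are observed, so we can read them from an auxiliary string of length $n$. A request for either twin is then answered by sampling $i$ in the signed model.

Changing $\vartheta$ to $\vartheta'$ in the string alone has divergence at most $Cnq(\vartheta-\vartheta')^2$. Once the law of the string is fixed, it is part of the design's randomization. Pinsker's inequality and the triangle inequality finish the proof. ∎

The next lemma is related to the bounds on Fourier weights of decision trees of Tal (2020) and Sherstov, Storozhenko and Wu (2021). As in the latter paper, splitting time into intervals avoids a loss of order $k!$ at level $k$. Here we need a bound in terms of the actual number of even sets observed.

**Lemma D.2 (Cancellation under adaptive selection).** *Let $h\ge5$ be an integer, $D=2^h$ and $M^2\le D$. Let $(\mathcal F_s)_{0\le s\le D}$ be a filtration. For $1\le s\le D$, suppose that:*

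- *$e_s$ is $\mathcal F_{s-1}$-measurable, and is either void or a two-element subset of $[M]$;*
- *$y_s$ is an $\mathcal F_s$-measurable sign that is uniform given $\mathcal F_{s-1}$.*

*Let $\mathcal E_k$ be the family of $k$-sets of non-void indices whose edges form an even set. Put $\Lambda=24(h+1)^3$. With probability $1-O(D^{-2})$,*
$$\Big(\sum_{F\in\mathcal E_k}y_F\Big)^2\le\Lambda^k|\mathcal E_k|\qquad\text{for all }k\ge1 .$$

*Proof.* We may assume $k\le D$. For $A\subseteq[M]$, let $Z_k(A,t)$ be the sum of $y_F$ over $k$-sets $F\subseteq[t]$ of non-void indices with $\partial F=A$. Thus $Z_0(A,t)=\mathbf 1(A=\emptyset)$. Splitting according to the largest element of $F$ gives
$$Z_k(A,t)=\sum_{s\le t}y_sc_s,\qquad c_s=Z_{k-1}(A\triangle e_s,s-1),$$
with $c_s=0$ if $e_s$ is void. Each $c_s$ is an $\mathcal F_{s-1}$-measurable integer with $|c_s|\le D^{k-1}$.

*Step 1: one interval.* A dyadic interval is a set $I=\{i2^j+1,\dots,(i+1)2^j\}\subseteq[D]$. Define
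$$\xi(k,A,I)=\frac{S^2}V,\qquad S=\sum_{s\in I}y_sc_s,\qquad V=\sum_{s\in I}c_s^2,$$
with $0/0=0$. Condition on the past before $I$. For every real $u$ we have $\mathbf E\exp(uS-u^2V/2)\le1$. Therefore
$$\mathbf P(S^2\ge x2^j,\ V\le2^{j+1})\le2e^{-x/4}.$$
A nonzero $V$ lies in $[2^j,2^{j+1})$ for some $0\le j<2kh$. Hence $\mathbf P(\xi>x)\le4kh\,e^{-x/4}$. Integrating this tail gives
$$\mathbf E\big[e^{\xi(k,A,I)/8}\mid\text{past before }I\big]\le1+4kh\le D^2. \tag{E.9}$$

*Step 2: a chain of intervals.* A *chain* of length $k$ is a deterministic list of two-element sets $p_1,\dots,p_k\subseteq[M]$ and distinct dyadic intervals $I_1,\dots,I_k$. Put
$$\xi_i=\xi(k-i+1,\ p_1\triangle\cdots\triangle p_{i-1},\ I_i).$$
Distinct dyadic intervals of the same length are disjoint. Within each of the $h+1$ possible lengths, we can therefore apply (E.9) successively in time. Hölder's inequality across the lengths gives
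$$\mathbf E\exp\Big(\frac{\xi_1+\dots+\xi_k}{8(h+1)}\Big)\le D^{2k/(h+1)}\le4^k.$$

There are at most $(2D^2)^k$ chains. The probability that one of them has $\sum_i\xi_i>24h(h+1)k$ is thus at most $(8D^2e^{-3h})^k\le(8D^{-2})^k$. Sum over $k$ and use the inequality of arithmetic and geometric means. With probability $1-O(D^{-2})$, every chain of every length satisfies
$$\xi_1\cdots\xi_k\le\{24h(h+1)\}^k.$$

*Step 3: iteration.* For each $t$, fix a partition of $[t]$ into at most $h+1$ dyadic intervals, and let $I(s,t)$ be the part containing $s$. By Cauchy–Schwarz,
$$Z_k(A,t)^2\le(h+1)\sum_{s\le t,\ e_s\text{ non-void}}\xi(k,A,I(s,t))\,Z_{k-1}(A\triangle e_s,s-1)^2 .$$
Apply this $k$ times, starting from $Z_k(\emptyset,D)$. We get $(h+1)^k$ times a sum with one term for each $F=\{t_1>\dots>t_k\}\in\mathcal E_k$.

That term is the product $\xi_1\cdots\xi_k$ for $p_i=e_{t_i}$ and $I_i=I(t_i,t_{i-1}-1)$, where $t_0=D+1$. These intervals are distinct, because $I_i$ contains $t_i$ and all later ones lie in $[t_i-1]$. Step 2 bounds every term, which proves the lemma. ∎

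**Lemma D.3 (Cycles found by an adaptive design).** *Let $z=N^{-2\gamma'}$ with $\gamma'>\gamma_w$ fixed. For a design with $w$ waves in the signed model with $\vartheta=0$, let $\mathcal C(z)$ be the sum of $z^{\mathrm{length}}$ over the observed cycles. Then $\mathcal C(z)\to0$ in probability, uniformly over designs.*

*Proof.* Put $\zeta=z/z_*$, which is a negative power of $N$, and $L=\log^2N$. Let $S$ be the sampled set. Let $\mathbf B(u,v)$ be the number of observed edges directed from $u$ to $v$.

Each count below is dominated by a Poisson variable with mean $5d/2$ or $5nq$. So with high probability:

- every out-degree is at most $3d$;
- every in-degree is at most $L(1+nq)$;
- every vertex has at most $L(1+nq)$ out-edges to vertices sampled in its own round.

The third statement uses the fact that a round is selected before its rows are revealed. Call the intersection of these events $\Omega$.

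Let $\chi$ be the sum of $z^{\text{length}}$ over observed self-avoiding paths with both ends in $S$. Paths have ordered ends, may ignore the directions of edges, and may have length zero. We first show that, with high probability,
$$\mu z^2\chi\le C\zeta^2. \tag{E.10}$$

Suppose that $nq>1$. On $\Omega$, Schur's test gives $\|\mathbf B\|^2\le6Ln\mu$. By (E.1), $z\|\mathbf B+\mathbf B^\top\|\le1/2$ for large $N$. Bounding paths by walks gives $\chi\le2n$, and (E.10) follows from (E.1). In Steps 1–3 we may therefore assume $nq\le1$.

*Step 1: directed paths.* Let $\mathbf A$ be the restriction of $\mathbf B$ to $S\times S$, and put $\lambda=12L$. Note that $\mathbf A^n=0$. On $\Omega$, the column sums of $\mathbf A^j$ are at most $(2L)^j$, so its row sums are at most $n(2L)^j$.

A directed path of length $j$ in $S$ moves to a later round at most $\min(j,w)$ times. There are at most $2^j$ ways to place those steps. Each of them has at most $3d$ choices, and every other step has at most $2L$. Hence
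$$\mathbf A^j\text{ has column sums at most }\lambda^j\text{ and row sums at most }\lambda^js_j .$$
Let $\mathbf G=\sum_{j\ge0}z^j\mathbf A^j$. By Schur's test and (E.1),
$$z\sqrt{n\mu}\,\|\mathbf G\|\le\sum_{j\ge0}\lambda^jz^{j+1}\sqrt{n\mu s_j}\le C\zeta .$$

*Step 2: common out-neighbours.* For distinct $u,u'\in S$, put
$$\mathbf D(u,u')=\sum_v\mathbf B(u,v)\mathbf B(u',v),$$
and put $\mathbf D(u,u)=0$. We claim that with high probability, for all $i\ge0$, the row sums of $\mathbf A^i\mathbf D$ are at most $\lambda^{i+2}(n\mu s_i+1)$.

Fix $i<n$ and a vertex $x$. Write $h_u=\mathbf A^i(x,u)$, taken to be $0$ if $x\notin S$. The value $h_u$ is known before the out-edges of $u$ are revealed. The row sum at $x$ equals
$$\sum_{u\in S}\sum_v\mathbf B(u,v)\psi(u,v),\qquad \psi(u,v)=\sum_{u'\text{ processed before }u}\mathbf B(u',v)(h_u+h_{u'}).$$
The weight $\psi(u,v)$ is known before $\mathbf B(u,v)$ is revealed. On $\Omega$, Step 1 gives
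$$\psi(u,v)\le\bar\psi:=4L\lambda^i,\qquad\sum_{u,v}\psi(u,v)\le3dn\lambda^is_i .$$

Put $\tilde\psi=\min(\psi,\bar\psi)/\bar\psi$. A Poisson variable $B$ with mean at most $5q$ satisfies $\mathbf Ee^{yB}\le e^{10qy}$ for $y\in[0,1]$. So $\exp\{\sum(\mathbf B(u,v)-10q)\tilde\psi(u,v)\}$, with the sum over revealed pairs, has mean at most one. On $\Omega$, outside an event of probability $e^{-L}$, the row sum is therefore at most
$$30n\mu\lambda^is_i+4L^2\lambda^i\le\lambda^{i+2}(n\mu s_i+1).$$
A union bound over at most $N^2$ pairs $(x,i)$ proves the claim.

It follows that $\mathbf A^i\mathbf D(\mathbf A^j)^\top$ has row sums at most $\lambda^{i+j+2}(n\mu s_i+1)$. Since $\mathbf D$ is symmetric, its column sums are at most $\lambda^{i+j+2}(n\mu s_j+1)$. Schur's test and (E.1) give
$$\|z^2\mathbf G\mathbf D\mathbf G^\top\|\le\Big(\sum_{i\ge0}(\lambda z)^{i+1}\sqrt{n\mu s_i+1}\Big)^2\le C(\lambda\zeta)^2\le\tfrac12 .$$

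*Step 3: all paths.* Consider a path counted by $\chi$. Call an inner vertex a *sink* if both of its path edges point into it. Every other vertex of the path lies in $S$, and the two neighbours of a sink are distinct.

Delete the sinks. Each remaining piece first runs against the directions and then along them, with either part possibly empty. Such pieces are counted by $\mathbf G^\top\mathbf G$, and each sink is counted by $z^2\mathbf D$. Therefore
$$\chi\le\sum_{p\ge0}\mathbf 1^\top\mathbf G^\top(z^2\mathbf G\mathbf D\mathbf G^\top)^p\,\mathbf G\mathbf 1\le2n\|\mathbf G\|^2.$$
With Step 1, this proves (E.10).

*Step 4: closing the cycles.* When the multiplicity $B$ of a pair $(u,v)$ is revealed, the weighted cycle count increases by
$$Bz\,W(u,v)+\binom B2z^2.$$
Here $W(u,v)$ is the weighted count of previously observed paths from $u$ to $v$.

A path from $S$ either ends in $S$, or consists of such a path followed by one out-edge. On $\Omega$, the conditional means of all the increments thus add up to at most
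$$5qz(1+3dz)\chi+CnNq^2z^2\le C\mu z^2\chi\Big(1+\frac1{dz}\Big)+Cn\mu z^2 .$$
By (E.1), $dz\ge\zeta$. With (E.10), the last display is at most $C\zeta$ with high probability. Result C.3 completes the proof. ∎

The next proof uses the representation of a broadcast process by independent refreshments (cf. Evans et al., 2000).

**Lemma D.4 (Information about a strong signal).** *For every design in the signed model and all $\vartheta,\vartheta'\in[0,1/4]$,*
$$\mathrm{KL}(\mathsf S_{\nu,\vartheta}\,\|\,\mathsf S_{\nu,\vartheta'})\le C\min(Q,nd)\,(\vartheta-\vartheta')^2 .$$

*Proof.* A vertex is *met* once it has been processed or is an endpoint of a revealed edge. An edge $u\to v$ is a *repeat* if $v$ was met before that edge was revealed.

The expected number of edges is at most $3nd$. So each processed vertex has, in expectation, at most $5q(n+3nd)$ edges to vertices met earlier, and at most $CNq^2$ parallel edges. The expected number of repeats is therefore at most $C\min(Q,nd)$.

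We simulate the observations so that $\vartheta$ enters only through independent signs $\omega_1,\omega_2,\dots$ with mean $2\vartheta$. The rules are as follows.

- A vertex first met by being processed has a uniform label and no parent.
- For a non-repeat edge $u\to v$, draw its sign $y$ uniformly and call $u$ the parent of $v$. A fair coin decides whether $\sigma_v$ is a fresh uniform sign or equals $y\sigma_u\omega$, for an unused $\omega$.
- For a repeat $u\to v$, a fair coin decides whether $y$ is a fresh uniform sign or equals $\sigma_u\sigma_v\omega$, for an unused $\omega$.

This gives the correct law. Indeed, for a non-repeat edge the pair $(y,\sigma_v)$ has probability $(1+\vartheta y\sigma_u\sigma_v)/4$, given the past and the labels of the vertices already met.

Labels affect the observations only at repeats. We may thus postpone the coin and the draw for each label until that label is needed. To evaluate a label, follow parents until a coin says "fresh", or until a parentless or already evaluated vertex is reached. Given the past, this uses on average at most $\sum_{j\ge1}2^{-j}=1$ of the signs $\omega$. So each repeat uses on average at most three of them.

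By the chain rule, the divergence is at most the expected number of signs used, times the divergence for one sign. The latter is at most $C(\vartheta-\vartheta')^2$. ∎

The last lemma analyses a cycle count that a snowball sample can compute. Cycle counts were used to estimate SBM parameters by Mossel, Neeman and Sly (2015). The random layers are in the spirit of colour coding (Alon, Yuster and Zwick, 1995).

Fix integers $\ell\ge0$ and $r\ge2$, and a small constant $c_1>0$. Put $k=2\ell+2$ and $J=rk$. Let $1\le b\le d$, with $b=d$ if $\ell=0$, and suppose that $n_0:=n/b^\ell\ge1$. Arrange disjoint sets of nodes $V_i$, $i\in\mathbb Z_J$, in a ring:

- *seed layers*, at positions $i\equiv0\pmod k$, have size $\lceil n_0\rceil$;
- *meeting layers*, at positions $i\equiv\ell+1\pmod k$, have size $\lceil c_1N\rceil$;
- all other layers have size $\lceil c_1b/q\rceil$.

A link $(i,i+1)$ of the ring is *centred* if it touches a meeting layer. For each centred link, take two further sets of sizes $n$ and $\lceil c_1N\rceil$, disjoint from all the others. Let $\hat a_i$ be the edge density between them, divided by $q$. If the labels are independent uniform signs, then
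$$\mathbf E(\hat a_i-a)^2\le C/(nd). \tag{E.11}$$
For the other links put $\hat a_i=0$. Define
$$U=\frac1{\prod_i|V_i|}\sum_{(v_i)\in\prod_iV_i}\ \prod_{i\in\mathbb Z_J}\Big(\frac{Y_{v_iv_{i+1}}}q-\hat a_i\Big).$$

A term vanishes unless all its uncentred links are edges of $G_N$. So $U$ can be computed as follows. In round $0$, sample the seed layers and the auxiliary sets of size $n$. In each of the next $\ell$ rounds, move one layer further from the seeds in both directions, and sample only the neighbours of the nodes sampled in the preceding layer. The expected number of sampled nodes is at most $Cn+C\sum_{i\le\ell}n_0b^i\le Cn$.

**Lemma D.5 (Accuracy of the snowball statistic).** *Let the labels be independent uniform signs, with edge probabilities as in (A.2). Let $0<t\le1$ satisfy*
$$\theta\le4t,\qquad bt^2\ge1,\qquad\Pi:=n\mu b^\ell t^{2k}\ge1 .$$
*If $\ell\ge1$, assume also that $nq\le1$. Then, for a constant $C$ depending only on $\ell$, $r$ and $c_1$,*
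$$\mathbf E(U-\theta^J)^2\le Ct^{2J}\eta^2,\qquad\text{where}\quad\eta^2=\Pi^{-r}+\frac1{n_0\Pi}+\frac1{n_0bt^2}.$$

*Proof.* Put $z=t^2$. Split the factor for each link into a *constant*, a *label* and a *noise* part:
$$\frac{Y_{uv}}q-\hat a_i=(a-\hat a_i)+\theta\sigma_u\sigma_v+\varepsilon_{uv}.$$
Given the labels, the $\varepsilon_{uv}$ are independent and centred, with variance at most $4/q$. The $\hat a_i$ are independent of each other and of the ring.

Expanding writes $U$ as a sum of $3^J$ terms. The all-label term equals $\theta^J$. We show that every other term has second moment at most $Cz^J\eta^2$.

The all-constant term has second moment at most $C(nd)^{-2r}$, by (E.11). This is at most $Cz^J\Pi^{-r}$, because $\Pi\le(nd)^2z^k$.

Now fix any remaining term. Call position $i$ *active* unless its two links are both constant or both label. The summand depends only on the nodes at active positions. Different choices of these nodes give orthogonal summands. If the choices differ at an end of a noise link, an unmatched noise variable remains. Otherwise an unmatched independent sign remains. So the second moment is at most a constant times
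$$z^{\#\text{label links}}\ q^{-\#\text{noise links}}\ (nd)^{-\#\text{centred constant links}}\prod_{i\text{ active}}|V_i|^{-1}. \tag{E.12}$$

*Step 1: removing constant links.* Consider a maximal run of constant links, with set of inner positions $I$ and with $p$ centred links. Its two end positions are active. Turning the run into noise links multiplies (E.12) by
$$\frac{(nd)^p}{q\prod_{i\in I}(q|V_i|)} .$$
We check that this factor is bounded below by a constant.

If $\ell=0$, then $p=|I|+1$ and each $q|V_i|\le d$, so the claim is clear.

If $\ell\ge1$, suppose that $I$ contains $j$ meeting positions. Then $p\ge j$, and these positions cut $I$ into at most $j+1$ stretches. Over one stretch, the product of the $q|V_i|$ is at most
$$C\max\{b^\ell,\ b^{2\ell}n_0q\}\le Cn,$$
because $b^\ell\le n$ and $b^\ell n_0q=nq\le1$. The denominator is therefore at most $Cqn^{j+1}d^j\le C(nd)^j$.

It is thus enough to bound (E.12) for terms with only label and noise links, at least one of which is noise.

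*Step 2: runs of noise links.* Put $x_i=qz|V_i|$. Up to constant factors, $x_i$ equals $n_0qz$ at a seed position, $dz$ at a meeting position, and $bz$ elsewhere. Thus $x_i\ge c\,bz\ge c$ away from the seeds. The product of $x_i$ over $k$ consecutive positions has order
$$n_0qz\,(bz)^{2\ell}\,dz=\Pi .$$

For the all-noise term, (E.12) divided by $z^J$ equals $\prod_ix_i^{-1}\le C\Pi^{-r}$.

For the other terms, (E.12) divided by $z^J$ is a product over the maximal noise runs. A run contributes $qz\prod_ix_i^{-1}$, where $i$ ranges over its positions, ends included. A run has at least two positions, and there are three cases.

- If it contains at least two seed positions, it contributes at most $C/(n_0\Pi)$.
- If it contains exactly one seed position, it contributes at most $C/(n_0bz)$.
- If it contains no seed position, then $\ell\ge1$. It contributes at most $Cqz/(bz)^2\le C/(n_0bz)$, since $n_0q\le1$.

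Each run thus contributes at most $C\eta^2$. Since $\eta^2\le3$ and there are at most $J$ runs, their product is also at most $C\eta^2$. ∎
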